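# The Sample Complexity of Optimal Stopping With Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhandari, Russo and Singal (2018) gave finite time bounds for Q-learning in optimal stopping problems with linear features. Suppose the features represent the continuation value exactly, and let $H=1/(1-\gamma)$. Their dimension-free bound then yields an $\varepsilon$-optimal stopping rule from $O(H^6/\varepsilon^4)$ independent transitions. We determine how far this can be improved. Every method needs $\Omega(H^{5/2}/\varepsilon^4)$ transitions, and a nonlinear variant of Q-learning matches this up to a factor $\log H$. With $d$ features and small $\varepsilon$, the optimal order is $H^2d/\varepsilon^2$, up to a logarithm. The hard instances mix in $O(H)$ steps, and on all such instances a single trajectory of length $\tilde O(H^2/\varepsilon^4)$ suffices. Independent transitions can therefore be polynomially less useful than Markovian ones, even without approximation error.

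## 1 Introduction

Optimal stopping is one of the few control problems in which Q-learning converges with arbitrary linear features. Tsitsiklis and Van Roy (1999) proved this and bounded the reward lost by the resulting stopping rule. Bhandari, Russo and Singal (2018), henceforth BRS, supplied convergence rates. They first treat transitions drawn independently from the steady state. They then treat a single trajectory, at the price of a mixing time factor.

Those rates concern the error in predicted values. The purpose of the computation, however, is a stopping rule, and the usual conversion from prediction error to lost reward costs a further factor of the horizon. How much data does a good rule really require? And are independent transitions really the easier kind of data?

### 1.1 Contributions

The table lists the number of transitions that guarantees expected loss $\varepsilon$, omitting logarithms. Here $\omega\le 1/d$ is the least eigenvalue of the feature covariance matrix.

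| Setting | Implied by BRS | This paper |
|---|---|---|
| i.i.d., any number of features | $H^6/\varepsilon^4$ | $H^{5/2}/\varepsilon^4$, necessary and sufficient |
| i.i.d., $d\lesssim\varepsilon^{-2}$ features | $H^4/(\omega^2\varepsilon^2)$ | $H^2d/\varepsilon^2$, necessary and sufficient |
| One trajectory, mixing time $O(H)$ | $H^8/\varepsilon^4$ | $H^2/\varepsilon^4$, sufficient |

- *A lower bound with exponent $5/2$:* Substituting the usual effective dimension $\varepsilon^{-2}$ into the second row suggests $H^2/\varepsilon^4$ for the first. We show that another factor $\sqrt H$ is unavoidable. The bound applies to all learning methods and to randomized, history-dependent stopping rules.
- *Matching upper bounds:* The analysis of Q-learning pairs the Bellman residual with the prediction error. We pair it with nonlinear functions of that error, and give an algorithm that controls these pairings. The algorithm is statistically near-optimal, but we do not know how to run it in polynomial time.
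- *A separation between the observation models:* On the hard instances, a reweighted form of projected Q-learning that sees one trajectory outperforms every method that sees equally many independent transitions.

### 1.2 Related Literature

**Finite time analysis of value prediction:** The policy evaluation bounds of BRS have been sharpened by Li, Lan and Pananjady (2021), Li et al. (2023), Kobeissi and Berthier (2026), and Lee and Orabona (2026). For well-specified policy evaluation, Duan and Wainwright (2022) find that a trajectory and independent transitions give similar errors. These results concern prediction. Remark 1 shows that no improvement in mean-squared prediction error, followed by the usual conversion, can lower the exponent $6$.

**Optimal stopping:** Other algorithms for the model of Tsitsiklis and Van Roy were analyzed by Yu and Bertsekas (2007) and Chen et al. (2020). Li, Szepesvári and Schuurmans (2009) and Van Roy (2010) bound the performance of regression-based rules. I know of no earlier matching bounds for the stopping loss in the i.i.d. model of BRS.

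**Lower bounds in offline reinforcement learning:** Mou, Pananjady and Wainwright (2020) and Amortila, Jiang and Szepesvári (2023) use indistinguishable states to bound the effect of misspecification. Our instances have no misspecification. For general decision processes, the relative power of transitions and trajectories is studied by Foster et al. (2021), Jia et al. (2024), Tkachuk, Weisz and Szepesvári (2024), and Liu, Snyder and Wei (2026). Separations are known in that setting. The one here holds for an uncontrolled chain sampled from its own stationary law.

**Borrowed techniques:** The hard instance uses the lifted random walk of Diaconis, Holmes and Neal (2000) and a sparse mixture calculation in the style of Ingster and Suslina (2003). The algorithm combines the multiplicative update of Cesa-Bianchi, Mansour and Stoltz (2007), defensive forecasting (Vovk, Takemura and Shafer, 2005), and the Gaussian comparator of Langford and Shawe-Taylor (2002). Testing an equation against a truncated error is De Giorgi's device from elliptic regularity. Xie and Jiang (2021) use nonlinear test functions for Bellman equations in a different way.

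## 2 Problem formulation

**Optimal stopping.** Let $P$ be an irreducible, aperiodic kernel on a finite set $\mathcal S$, with stationary law $\pi$. Write $\langle\cdot,\cdot\rangle_D$ and $\|\cdot\|_D$ for the inner product and norm of $L^2(\pi)$. Continuing in state $s$ pays $u(s)$, and stopping pays $U(s)$. The discount factor is $\gamma\in[1/2,1)$, so $H\ge2$ and $\gamma^H\ge1/4$. For $Q:\mathcal S\to\mathbb R$, put
$$V_Q=\max\{U,Q\},\qquad FQ=u+\gamma PV_Q .$$
The continuation value $Q^*$ is the unique fixed point of $F$, and $V^*=V_{Q^*}$.

**Features.** Each state has a feature vector $\phi(s)\in\mathbb R^d$, and $Q_\theta(s)=\phi(s)^\top\theta$.

**Assumption 1.** For all $s$, we have $|u(s)|\le1$, $|U(s)|\le1$ and $\|\phi(s)\|_2\le1$. Moreover $Q^*=Q_{\theta^*}$ for some $\theta^*$ with $\|\theta^*\|_2\le1$.

This is the setting of Section 10 of BRS, with no approximation error and with the radius scaled to one.

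**Learning methods.** A method knows $\mathcal S,\phi,u,U$ and $\gamma$, but not $P$. In the *i.i.d. model* it receives $T$ independent pairs $(s,s')$ with $s\sim\pi$ and $s'\sim P(\cdot|s)$. It returns a stopping rule $\tau$, which may be randomized and may depend on the history. The rule is run on a fresh trajectory with $s_0\sim\pi$, and its loss is
$$L(\tau)=\mathbb E\Big[V^*(s_0)-\sum_{t<\tau}\gamma^tu(s_t)-\gamma^\tau U(s_\tau)\Big].$$
Terms containing $\gamma^\tau$ are zero when $\tau=\infty$. Let $\mathcal R_T(d)$ be the minimax value of $\mathbb EL$ in the i.i.d. model, over instances with $d$ features that satisfy Assumption 1. Let $\mathcal R_T=\sup_d\mathcal R_T(d)$.

## 3 From value predictions to stopping rules

Define the costs of a wrong stop and of a wrong continuation by
$$a=V^*-U=(Q^*-U)_+,\qquad b=V^*-Q^*=(U-Q^*)_+ .$$
Both lie in $[0,2]$. The next identity is the standard performance difference formula.

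**Lemma 1.** *Every stopping rule satisfies $L(\tau)=\mathbb E\big[\sum_{t<\tau}\gamma^tb(s_t)+\gamma^\tau a(s_\tau)\big]$.*

*Proof.* Since $V^*=u+b+\gamma PV^*$, the process $\sum_{k<t}\gamma^k(u+b)(s_k)+\gamma^tV^*(s_t)$ is a bounded martingale. Apply optional stopping. ∎

For the rule that stops when $U\ge Q$, each cost incurred is at most $|Q-Q^*|$ at that state. Hence
$$L\le H\|Q-Q^*\|_D. \tag{1}$$
Theorem 2 of BRS, as extended in their Section 10, bounds $\mathbb E\|Q-Q^*\|_D^2$ for Q-learning by $O(H/\sqrt T)$ or by $O(H^2/(\omega^2T))$, depending on the step-sizes. Their Theorem 3 multiplies the first bound by a mixing time. Together with (1), these give the middle column of the table.

## 4 Outline of analysis

**Lower bounds:** Section 5 starts with a routine construction, in which a value of size $\eta$ is produced by rewards of size $\eta/H$. The main construction hides such values among $\sqrt H$ times as many decoys. The stopping rule meets the consequential states first, but this ordering cannot be seen in pairs of states.

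**Upper bounds:** Section 6 bounds the loss of two stopping rules by nonlinear tests of the Bellman residual. Section 7 gives an algorithm that makes these tests small.

**Markov noise:** Section 8 shows that one trajectory avoids the extra factor $\sqrt H$.

## 5 Lower bounds for the i.i.d. observation model

**Theorem 1.** *There is a universal constant $c>0$ such that the following hold.*

*(a) For every $T\ge1$,*
$$\mathcal R_T\ \ge\ c\,\min\Big\{1,\ \big(H^{5/2}/T\big)^{1/4}\Big\}.$$

*(b) For $d\ge3$ and $T\ge H^2d^2$,*
$$\mathcal R_T(d)\ \ge\ c\,H\sqrt{d/T}.$$

*Both bounds remain true for the subclass of instances with*
$$\sup_s d_{\rm TV}\big(P^t(\cdot|s),\pi\big)\le\gamma^t\qquad\text{for all }t. \tag{2}$$

### 5.1 Two devices

**Signs.** A *sign with mean $\mu$*, where $|\mu|\le1/8$, is a random variable $\xi\in\{\pm1/4\}$ with $\mathbb E\xi=\mu$. The laws of signs with means $\mu$ and $\mu'$ satisfy
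$$d_{\rm TV}=2|\mu-\mu'|,\qquad {\rm KL}\le\chi^2\le32(\mu-\mu')^2. \tag{3}$$

**Resets.** Put $\beta=\gamma^2\ge1/4$. We will specify a kernel $P_0$, possibly reducible, with an invariant law $\pi_0$ of full support. Let $Q_0,V_0$ solve its stopping problem with discount $\beta$, and suppose $|\mathbb E_{\pi_0}V_0|\le1/4$.

Add a state $z$ with $u(z)=-1/4$ and $U(z)=0$. Every state, including $z$, moves to $z$ with probability $1-\gamma$. Otherwise $z$ moves according to $\pi_0$, and the other states move according to $P_0$.

The new chain is irreducible and aperiodic, with $\pi(z)=1-\gamma$ and $\pi=\gamma\pi_0$ elsewhere. Coupling the resets proves (2). Its Bellman equation is solved by $Q^*=Q_0$ away from $z$ and
$$Q^*(z)=-1/4+\beta\,\mathbb E_{\pi_0}V_0\le0,$$
because then $V^*(z)=0$.

In both constructions the first two features are $4u$ and $\mathbf 1_{\{z\}}$, and the others vanish at $z$. All features lie in $[-1,1]$, and at most two are nonzero at any state. Suppose $Q_0-u$ is a combination of the other features with coefficient vector $\vartheta$. After dividing the features by $\sqrt2$, we have $\|\phi\|_2\le1$ and $Q^*=Q_{\theta^*}$, where
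$$\|\theta^*\|_2^2\le\tfrac14+2\|\vartheta\|_2^2. \tag{4}$$

Below, $c_0\le1/200$ is a sufficiently small universal constant.

### 5.2 Proof of part (b)

Let $J=d-2$ and $\eta=c_0H\sqrt{d/T}\le c_0/\sqrt d$. Draw $v$ uniformly from $\{\pm1\}^J$. The states are pairs $(j,\xi)$ with $j\le J$, and $u=U=\xi$. Under $P_0$ the class $j$ stays fixed, and $\xi$ is redrawn as a sign with mean $v_j\eta/H$. The classes have equal mass under $\pi_0$.

Then $Q_0(j,\xi)=\xi+q_j$, where $q_j=\beta\big(v_j\eta/H+(q_j)_+\big)$. Thus $q_j\in[\eta/8,\eta]$ if $v_j=1$, and $q_j=-\beta\eta/H$ if $v_j=-1$. Take the class indicators as the remaining features. By (4), Assumption 1 holds.

Let $K=\lfloor H\rfloor$, and let $A_j$ be the event that the first $K$ states of the test trajectory lie in class $j$. These events are disjoint, and each has probability at least $1/(4J)$. On $A_j$, the cost in Lemma 1 is at least $\eta/32$ in either of two cases: $v_j=1$ and $\tau<K$, or $v_j=-1$ and $\tau\ge K$.

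The data contain at most $2T/J$ signs of class $j$ in expectation. By (3), flipping $v_j$ changes the law of the data by at most $768c_0^2$ in KL divergence. It changes the law of the $K$ test signs by at most $4\eta$ in total variation. By Pinsker's inequality, for small $c_0$,
$$\mathbb P(\tau<K\mid A_j,v_j=1)+\mathbb P(\tau\ge K\mid A_j,v_j=-1)\ge\tfrac12 .$$
Summing over $j$ gives an average loss of at least $\eta/512$. ∎

**Remark 1.** Flipping $v_j$ changes $q_j$ by at least $\eta/8$, so the same comparison shows that any estimate has $\mathbb E\|Q-Q^*\|_D^2=\Omega(\eta^2)$ on some instance. For $T\ge9H^2$ and $d=\lfloor\sqrt T/H\rfloor$, this is $\Omega(H/\sqrt T)$. The dimension-free prediction bound of BRS is therefore optimal, and any improvement in the loss must bypass (1).

### 5.3 Proof of part (a)

Set
$$n=\lfloor\sqrt H\rfloor,\qquad \eta=c_0\min\{1,(n^5/T)^{1/4}\},\qquad J=\Big\lfloor\frac{n}{100\eta^2}\Big\rfloor,\qquad M=Jn^2 .$$
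Note that $J\ge n/(200\eta^2)$. Since $n\ge\sqrt H/2$, it suffices to prove a lower bound of order $\eta$.

The instance has $M$ *towers*, arranged in $J$ groups of $n^2$. Each tower has one of three types. Stopping in a *prize* costs order $\eta$. Passing through a *trap* also costs order $\eta$. A *blank* is a decoy. Recognizing a group of prizes will take about $H^2/\eta^2$ samples from that group, and there are about $\sqrt H/\eta^2$ groups. The product gives the exponent $5/2$.

*Step 1: The chain.*

A tower has nodes at levels $1,\dots,2n$, and level $0$ is a lobby. For each ordered pair $(k,k')$ of adjacent levels, the tower has an *edge state*. A link of weight one leads from level $k$ to this state, and another leads from it to level $k'$. The kernel $P_0$ follows an outgoing link with probability proportional to its weight.

- A blank has one node at each level, so the level performs a simple random walk. All blanks share a lobby $o_2$, which is omitted if there are no blanks.
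- Prizes and traps are *ballistic*. Each level $1,\dots,2n-1$ has an ascending node and a descending node. The chain climbs straight to level $2n$ and comes straight down, taking $8n$ steps. All ballistic towers share a lobby $o_1$.

The lobby $o_1$ also has a self-loop of weight $w=50nM$. Every state has equal incoming and outgoing weight, which we call its weight. Normalizing these weights by their total, $58nM$, gives an invariant law $\pi_0$.

On entering an edge state, the chain draws a sign $\xi$ with mean $\mu(k,k')$, which becomes part of the state. We set $u=\xi$ at edge states and $u=0$ at nodes and lobbies. We set $U=0$ at nodes of level at least $n$, and $U=-1$ at all other nodes, edge states and lobbies. Finally, we add resets.

The *label* of a node is its tower and level. The label of an edge state is its tower and the pair $(k,k')$. The two lobbies share one label, and $z$ has its own. The total weight of links between any two labels does not depend on the types. Consequently:

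> The labels in the data have a law that does not depend on the types. Given the labels and the types, the observed signs are independent, with the prescribed means.

Until Step 5, we suppose that the method and its stopping rule see only labels and signs.

*Step 2: Values and features.*

Let $\psi_k=\sin^2\!\big(\pi k/(4n)\big)$ and $\bar\psi_k=(\psi_{k-1}+\psi_{k+1})/2$. The table specifies the means, together with the values they produce at a node of level $k$.

| Type | $\mu(k,k')$ | $Q_0$ | $V_0$ |
|---|---|---|---|
| prize | $\eta(\psi_k/\beta-\beta\psi_{k'})$ | $\eta\psi_k$ | $\eta\psi_k$ |
| trap | $-\frac{\eta}{\beta n}\mathbf 1\{k\ge n\}$ | $-\frac\eta n\mathbf 1\{k\ge n\}$ | $0$ |
| blank | $\beta\eta(\bar\psi_k-\psi_{k'})$ | $0$ | $0$ |

At both lobbies $Q_0=V_0=0$. At an edge state leading to level $k'$, we have $Q_0=V_0=\xi+\beta V_0(k')$.

To verify these values, note that the Bellman equation at a node requires $Q_0(k)$ to be the average of $\beta[\mu(k,k')+\beta V_0(k')]$ over the outgoing links. In ballistic towers this holds link by link. In a blank, the two means leaving an interior level sum to zero. The means leaving levels $0$ and $2n$ of a blank vanish, because $\psi$ is symmetric about both points. The equations at the lobbies follow from the case $k=0$.

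We have $|\psi_{k+1}-\psi_k|\le1/n$, $|\psi_k-\bar\psi_k|\le1/n^2$, and $1/\beta-\beta\le16/H\le16/n^2$. Hence
$$|\mu^{\rm blank}|\le\frac\eta n,\qquad|\mu^{\rm trap}|\le\frac{4\eta}n,\qquad|\mu^{\rm prize}-\mu^{\rm blank}|=\eta\Big|\frac{\psi_k}\beta-\beta\bar\psi_k\Big|\le\frac{17\eta}{n^2}. \tag{5}$$
In particular, all means are at most $18\eta\le1/8$ in absolute value, and $|\mathbb E_{\pi_0}V_0|\le19\eta\le1/4$.

Each group has one feature, supported on its towers. It equals $\psi_k$ at nodes of level $k$, and $\beta\psi_{k'}$ at edge states leading to level $k'$. Each tower also has one feature, the indicator of its nodes of level at least $n$.

We will only use assignments in which a group consists entirely of prizes or contains none. Then $Q_0-u$ has coefficient $\eta$ on each prize group and $-\eta/n$ on each trap. If $B$ is the number of ballistic towers, then $\|\vartheta\|_2^2=\eta^2B/n^2$. By (4), Assumption 1 holds on the event
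$$\mathcal G=\{B\le n^2/(4\eta^2)\}.$$
On this event we also have $B\le50Jn=w/n^2$.

Draw the types as follows, with $p=1/(2n)$. Each group is independently a prize group with probability $p$. In the other groups, each tower is independently a trap with probability $p$, and otherwise a blank.

Fix a tower $i$. Its group contributes at most $n^2$ to $B$. The contribution of the other groups is independent of the type of $i$, and has mean at most $2pM\le n^2/(100\eta^2)$. If $\mathcal G$ fails, that contribution exceeds $n^2/(5\eta^2)$. By Markov's inequality,
$$\mathbb P(\mathcal G^c\mid\text{type of }i)\le1/20. \tag{6}$$

*Step 3: Reduction to testing.*

Fix an assignment in $\mathcal G$. For a ballistic tower $i$ and $0\le t<n^2$, let $A_{t,i}$ be the event that $s_0=\dots=s_t=o_1$ and the test trajectory then traverses tower $i$ without a reset. These events are disjoint. Since $t+8n+1\le9H$,
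$$\mathbb P(A_{t,i})=\frac{\gamma^{t+8n+1}}{58nM}\Big(\frac w{w+B}\Big)^t\ \ge\ \frac{4^{-9}e^{-1}}{58nM}.$$

If $i$ is a prize, then $a\ge\eta/2$ at every state of this path, because $\psi_k\ge1/2$ for $n\le k\le 2n$ and $U=-1$ elsewhere. If $i$ is a trap, the path visits $2n+1$ nodes with $b=\eta/n$. All discount factors along the path are at least $4^{-9}$. Lemma 1 therefore gives, for a universal $c_1>0$,
$$\mathbb EL\ge\frac{c_1\eta}{nM}\sum_{t<n^2}\Big[\sum_{i\text{ prize}}\mathbb P(\tau<t+8n\mid A_{t,i})+\sum_{i\text{ trap}}\mathbb P(\tau\ge t+8n\mid A_{t,i})\Big]. \tag{7}$$

*Step 4: Prizes and traps cannot be told apart.*

Fix $t$ and $i$. Consider the observations consisting of the data and the test path described by $A_{t,i}$. Let $\mathbb P^{\rm prize}$ and $\mathbb P^{\rm trap}$ be their laws when the types are drawn as in Step 2, conditional on the type of $i$. We do not condition on $\mathcal G$. We claim that, for small $c_0$,
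$$d_{\rm TV}(\mathbb P^{\rm prize},\mathbb P^{\rm trap})\le1/4. \tag{8}$$

Under both laws the test path has the same labels and is independent of the data. By (3) and (5), its $4n$ signs contribute at most $4n\cdot2\cdot22\eta/n=176\eta$ to the distance.

For the data, condition on the labels. Signs from other groups have the same law in both cases, and are independent of signs from the group of $i$. We compare each case with a reference law in which this group is entirely blank.

A sampled pair contains at most one sign. The number $T_y$ of signs from a tower $y$ is therefore binomial, with success probability at most $8n/(58nM)\le1/M$. Put
$$\Lambda=\frac{\eta^2T}{n^2M}\le\frac{200\,\eta^4T}{n^5}\le200c_0^4 .$$

In the prize case, (3) and (5) bound the KL divergence from the reference by
$$n^2\cdot\frac TM\cdot32\Big(\frac{17\eta}{n^2}\Big)^2=9248\,\Lambda .$$

In the trap case, the towers of the group are independent given the labels. The $\chi^2$ divergence of a trap $y$ from a blank is at most $(1+800\eta^2/n^2)^{T_y}-1$, whose mean is at most $e^{800\Lambda}-1$. This bounds the contribution of $i$. Every other tower in the group is a trap only with probability $p$, which multiplies its $\chi^2$ divergence by $p^2$. The KL divergence from the reference is thus at most
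$$(1+n^2p^2)(e^{800\Lambda}-1)=\tfrac54(e^{800\Lambda}-1).$$

All three contributions tend to zero with $c_0$. Pinsker's inequality and the triangle inequality prove (8).

*Step 5: Allow state names, and combine.*

Every node and lobby has an integer weight, and the total weight of each label does not depend on the types. Replace a node or lobby of weight $k$ by $Nk$ copies, and let each visit choose a copy uniformly at random. For each label, assign a fixed list of names to the copies by a uniformly random bijection, drawn as part of the instance.

Now $\mathcal S,\phi,u,U$ are the same for all instances, while the values, (2) and (7) are unchanged. The observations in Step 4 involve at most $2T+9H$ visits. Conditional on no copy being visited twice, the names are uniform draws without replacement within each label, whatever the underlying states. Revealing them therefore adds at most $(2T+9H)^2/N$ to (8). Choose $N$ so that this is at most $1/10$.

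Using (6), for every $t$ and $i$,
$$\mathbb P^{\rm prize}(\tau<t+8n,\ \mathcal G)+\mathbb P^{\rm trap}(\tau\ge t+8n,\ \mathcal G)\ \ge\ 1-\tfrac14-\tfrac1{10}-\tfrac2{20}\ \ge\ \tfrac12 .$$
Each of the two types has prior probability at least $p(1-p)\ge1/(4n)$. Multiply (7) by $\mathbf 1_{\mathcal G}$ and average over instances. Some instance in $\mathcal G$ must then satisfy
$$\mathbb EL\ \ge\ \frac{c_1\eta}{nM}\cdot n^2M\cdot\frac1{4n}\cdot\frac12=\frac{c_1\eta}8 . \qquad∎$$

## 6 Key properties of the Bellman residual

Fix any function $Q$, not necessarily linear in the features. Put
$$\Delta=Q-Q^*,\qquad W=V_Q-V^*.$$
At every state, $W$ lies between $0$ and $\Delta$. Also $Q-FQ=\Delta-\gamma PW$. Within expectations, unprimed functions are evaluated at $s\sim\pi$, and $\Delta'$ and $W'$ at its successor.

Let $G$ be even, convex and differentiable, with derivative $h$. Define
$$\mathcal E_h(Q)=\langle h(\Delta),\,Q-FQ\rangle_D=\mathbb E\big[h(\Delta)(\Delta-\gamma W')\big].$$
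For $h={\rm id}$ and $Q=Q_\theta$, this is the inner product of $\theta^*-\theta$ with the expected Q-learning update. The analysis of BRS rests on the inequality $\mathcal E_{\rm id}\ge\|\Delta\|_D^2/H$. The next lemma extends it and retains two further terms.

**Lemma 2.** *(a) We have $\mathcal E_h(Q)\ge\mathbb E[\Delta h(\Delta)]/H$ and $\mathcal E_h(Q)\ge\mathbb E[G(\Delta)-G(W)]\ge0$.*

*(b) If $h$ is 1-Lipschitz, then along a stationary trajectory*
$$\mathbb E\Big[\sup_{t\ge0}\gamma^th(\Delta(s_t))^2\Big]\le4H^{3/2}\mathcal E_h(Q).$$

*Proof.* Write
$$h(x)(x-y)=G(x)-G(y)+r(x,y),$$
where $r\ge0$ by convexity. Since $W'$ and $W$ have the same law,
$$\mathcal E_h=(1-\gamma)\mathbb E[\Delta h(\Delta)]+\gamma\,\mathbb E[G(\Delta)-G(W)]+\gamma\,\mathbb E[r(\Delta,W')]. \tag{9}$$
Part (a) follows from $\Delta h(\Delta)\ge G(\Delta)-G(0)\ge G(\Delta)-G(W)\ge0$.

For (b), a convex function with a 1-Lipschitz derivative satisfies $r(x,y)\ge\frac12(h(x)-h(y))^2$ (Nesterov, 2004, Theorem 2.1.5). Also $xh(x)\ge h(x)^2$. Let $A=\mathbb E[h(\Delta)^2]$ and $C=\mathbb E[(h(\Delta)-h(W'))^2]$. Then (9) gives
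$$\mathcal E_h\ge A/H+\gamma C/2\ge\sqrt{2\gamma AC/H}.$$

The sequence $Y_t=\gamma^th(\Delta(s_t))^2$ tends to zero, so $\sup_tY_t\le\sum_t(Y_t-Y_{t+1})_+$. Using $|h(W')|\le|h(\Delta')|$ and $(x^2-y^2)_+\le2|x||x-y|$, we obtain
$$\mathbb E\sup_tY_t\le H\,\mathbb E\big(h(\Delta)^2-\gamma h(W')^2\big)_+\le A+2\gamma H\sqrt{AC}\le\big(H+\sqrt2H^{3/2}\big)\mathcal E_h . \qquad∎$$

We use two stopping rules, each with a parameter $\kappa>0$. The *margin rule* stops as soon as $U\ge Q-2\kappa$.

**Lemma 3.** *Suppose $h$ is 1-Lipschitz and $h(x)\ge x-\kappa$ for $x\ge0$. Then the margin rule satisfies*
$$L\le2\kappa+\mathbb E\big[\gamma^\tau|\Delta(s_\tau)|\big]+\frac H\kappa\,\mathbb E[G(\Delta)-G(W)], \tag{10}$$
*and consequently $L\le3\kappa+2H^{3/4}\sqrt{\mathcal E_h(Q)}+H\mathcal E_h(Q)/\kappa$.*

*Proof.* Where the rule stops, $a\le2\kappa+|\Delta|$. Where it continues and $b>0$, we have $W=Q-U>2\kappa$ and $\Delta=W+b$. At such a state,
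$$G(\Delta)-G(W)\ge h(W)\,b\ge\kappa b.$$
Lemma 1 and stationarity give (10). For the second claim, use $|\Delta|\le\kappa+|h(\Delta)|$, Lemma 2 and Jensen's inequality. ∎

The *penalty rule* stops in state $s$ with probability $\min\{1,\hat b(s)/\kappa\}$, where $\hat b=(U-Q)_+$. It is modeled on the penalty method for obstacle problems (Bensoussan and Lions, 1982).

**Lemma 4.** *The penalty rule satisfies*
$$L\le\kappa+H\,\mathbb E\big[|\Delta|-|W|\big]+\frac H{2\kappa}\,\mathbb E[\Delta^2-W^2].$$

*Proof.* The rule continues only where $\hat b<\kappa$. Hence $\mathbb E[\hat b(s_t)\mathbf 1\{t<\tau\}]\le\kappa\,\mathbb P(\tau=t)$, and these terms sum to at most $\kappa$. Since $b-\hat b=\Delta-W$, we have $|b-\hat b|=|\Delta|-|W|$. This bounds the continuation cost in Lemma 1 by the first two terms.

The stopping cost is at most $H\,\mathbb E[a\hat b]/\kappa$. Where $a\hat b>0$, we have $W=-a$ and $\Delta=-a-\hat b$, so $2a\hat b\le\Delta^2-W^2$. ∎

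## 7 Upper bounds for the i.i.d. observation model

**Theorem 2.** *For all $T\ge1$ and $d\ge1$:*

*(a)* $\ \mathcal R_T\le30\,\big(H^{5/2}\log(eH)/T\big)^{1/4}$.

*(b)* $\ \mathcal R_T(d)\le60\,H\sqrt{d\log(3T^2)/T}$.

### 7.1 A multiplicative Q-learning algorithm

The algorithm maintains a distribution over predictors $X_\vartheta:\mathcal S\to[-2,2]$. It uses an odd, continuous, nondecreasing function $f$ with $f(4)\le5$.

> **Algorithm 1.** Input: a prior $\nu_0$ and the step-size $\alpha=1/(100H)$.
>
> For $t=0,\dots,T-1$:
> 1. Define $Q_t(s)$ as the least $q\in[-2,2]$ with $\int f(X_\vartheta(s)-q)\,\nu_t(d\vartheta)=0$.
> 2. Observe $(s_t,s_t')$ and compute $\delta_t=u(s_t)+\gamma V_{Q_t}(s_t')-Q_t(s_t)$.
> 3. Set $\nu_{t+1}(d\vartheta)=\big[1+\alpha\delta_tf(X_\vartheta(s_t)-Q_t(s_t))\big]\,\nu_t(d\vartheta)$.
>
> Output $Q=Q_I$, where $I$ is uniform on $\{0,\dots,T-1\}$.

A root in line 1 exists by the intermediate value theorem. Since $|\delta_t|\le5$, the multiplier in line 3 lies in $[1/2,3/2]$. By line 1, $\nu_{t+1}$ is again a probability measure.

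To see the connection with Q-learning, take unclipped linear predictors, a Gaussian prior and $f={\rm id}$. Replace the multiplier $1+y$ by $e^y$ and renormalize. The mean of $\nu_t$ then follows the Q-learning recursion. In the analysis below, KL divergence takes the place of squared distance to $\theta^*$.

### 7.2 Analysis

Let $Z$ be standard normal. For $\sigma\ge0$, put
$$h(x)=\mathbb Ef(x+\sigma Z),\qquad m(x)=\mathbb E\big[f(x+\sigma Z)^2\big].$$

**Lemma 5.** *Let $\nu^*$ be a distribution and $Y_\vartheta$ a family of functions such that, for every $s$, the difference $Y_\vartheta(s)-Q^*(s)$ has the law of $\sigma Z$ under $\nu^*$. Suppose that, for all $s$ and $q$,*
$$\int\big|f(X_\vartheta(s)-q)-f(Y_\vartheta(s)-q)\big|\,d\nu^*\le\iota .$$
*Then the output of Algorithm 1 satisfies*
$$\mathbb E\,\mathcal E_h(Q)\le\frac{100H\,{\rm KL}(\nu^*\|\nu_0)}T+\frac{\mathbb E\,m(\Delta)}{4H}+7\iota .$$

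*Proof.* Write $y_t=f(X_\vartheta(s_t)-Q_t(s_t))$. We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\alpha\delta_t^2\le1/(4H)$. Therefore
$${\rm KL}(\nu^*\|\nu_t)-{\rm KL}(\nu^*\|\nu_{t+1})=\int\log(1+\alpha\delta_ty_t)\,d\nu^*\ge\alpha\int\Big(\delta_ty_t-\frac{y_t^2}{4H}\Big)d\nu^* .$$
The last integrand is concave in $y_t$, with slope at most $7$ in absolute value when $|y_t|\le5$. Replacing $X_\vartheta$ by $Y_\vartheta$ thus raises the integral by at most $7\iota$. After this replacement, the integral equals
$$-\delta_t\,h(\Delta_t(s_t))-\frac{m(\Delta_t(s_t))}{4H},\qquad\text{where }\Delta_t=Q_t-Q^* .$$
The pair $(s_t,s_t')$ is independent of $Q_t$, so the first term has conditional mean $\mathcal E_h(Q_t)$. Take expectations, sum over $t$, and divide by $\alpha T$. ∎

### 7.3 Completing the proof of Theorem 2

**Part (a).** Put
$$\ell=\log(eH),\qquad\kappa=\big(50H^{5/2}\ell/T\big)^{1/4},\qquad\sigma^2=\kappa^2/\ell .$$
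We show that expected loss $11\kappa$ is achievable. Stopping at once loses at most $2$, so we may assume $\kappa\le1/2$.

Append the coordinate $(1-\|\phi\|_2^2)^{1/2}$ to $\phi$, and a zero to $\theta^*$. All feature vectors now have norm one. Let $Y_\vartheta=Q_\vartheta$, and let $X_\vartheta$ be $Y_\vartheta$ clipped to $[-2,2]$. Choose
$$f(x)={\rm sign}(x)\,(|x|-\kappa)_+,\qquad\nu_0=N(0,\sigma^2I),\qquad\nu^*=N(\theta^*,\sigma^2I).$$
Then ${\rm KL}(\nu^*\|\nu_0)\le1/(2\sigma^2)$. The function $h$ is 1-Lipschitz and satisfies $h(x)\ge x-\kappa$, since $f$ has both properties. Because $(f^2/2)'=f$, we may take $G=m/2$.

For $x>0$, the Gaussian density gives $\mathbb E(Z-x)_+^2\le e^{-x^2/2}$ and $\mathbb E(|Z|-x)_+\le x^{-2}e^{-x^2/2}$. The first bound yields
$$G(0)=\mathbb E(\sigma Z-\kappa)_+^2\le\kappa^2H^{-1/2}.$$
Since $|Q^*|\le1$, the second lets us take
$$\iota=\mathbb E(\sigma|Z|-1)_+\le\kappa^3e^{-2\ell}\le\kappa^2H^{-3/2}/14 .$$

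By Lemma 2(a), $\mathbb EG(\Delta)\le G(0)+H\,\mathbb E\mathcal E_h(Q)$. Substituting this in Lemma 5 and rearranging gives
$$\mathbb E\,\mathcal E_h(Q)\le\frac{100H\ell}{\kappa^2T}+\frac{G(0)}H+14\iota\le4\kappa^2H^{-3/2}.$$
By Lemma 3 and Jensen's inequality, the margin rule for $Q$ has $\mathbb EL\le3\kappa+4\kappa+4\kappa H^{-1/2}\le11\kappa$. Finally, $11\cdot50^{1/4}<30$.

**Part (b).** Put $\kappa=10H\sqrt{d\log(3T^2)/T}$. We show that expected loss $6\kappa$ is achievable, and may assume $\kappa\le1$.

Let $\nu_0$ be uniform on a $T^{-2}$-net of the unit ball with at most $(3T^2)^d$ points, and let $X_\vartheta=Q_\vartheta$. Let $h_1(x)$ be $Tx$ clipped to $[-1,1]$. Its primitive $G_1$ with $G_1(0)=0$ satisfies $|x|-1/(2T)\le G_1(x)\le|x|$. Choose
$$f(x)=x+\kappa h_1(x).$$

Apply Lemma 5 with $\sigma=0$, $Y_\vartheta=Q^*$, and $\nu^*$ the point mass at a net point nearest to $\theta^*$. As $f$ is $2T$-Lipschitz, we may take $\iota=2/T$. We have $m(x)\le2x^2+2\kappa^2$, and $\|\Delta\|_D^2\le H\mathcal E_{\rm id}$ by Lemma 2(a). Hence
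$$\mathbb E\Big[\tfrac12\mathcal E_{\rm id}(Q)+\kappa\,\mathcal E_{h_1}(Q)\Big]\le\frac{\kappa^2}H+\frac{\kappa^2}{2H}+\frac{14}T\le\frac{2\kappa^2}H .$$
By Lemmas 4 and 2(a), the penalty rule for $Q$ has
$$\mathbb EL\le\kappa+\frac H{2T}+\frac H\kappa\,\mathbb E\big[\kappa\,\mathcal E_{h_1}(Q)+\mathcal E_{\rm id}(Q)\big]\le6\kappa . \qquad∎$$

**Remark 2.** Lemma 3 also applies to ordinary Q-learning, started at zero and projected onto the unit ball. Its update directions have norm at most $3$. With step-size $1/(3\sqrt T)$, the usual recursion for $\|\theta_t-\theta^*\|_2^2$ gives $\mathbb E\mathcal E_{\rm id}\le3/\sqrt T$ at a uniformly chosen iterate. The margin rule then needs $O(H^3/\varepsilon^4)$ transitions. This is the best dimension-free bound we have for a polynomial-time method in the i.i.d. model.

## 8 Extension: the Markov chain observation model

The method now observes $T$ consecutive transitions. As in BRS, let $\tau^{\rm mix}(\epsilon)$ be a number of steps after which the chain is within $\epsilon$ of $\pi$ in total variation, from every initial state.

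**Theorem 3.** *Let $K=\lceil H\log(24T)\rceil$, and suppose $N=\lfloor T/(K+\tau^{\rm mix}(T^{-2}))\rfloor\ge H$. Under Assumption 1, there is a method using $O(d)$ operations per transition with*
$$\mathbb EL\le10\,(H/N)^{1/4}.$$

Under (2), this bound is $O\big((H^2\log T/T)^{1/4}\big)$. Fix a small constant $\varepsilon$. On the class (2), a trajectory of length $O(H^2\log H)$ achieves loss $\varepsilon$, while Theorem 1(a) requires $\Omega(H^{5/2})$ independent transitions.

The method doubles the weight of transitions that occur after its current rule would have stopped. This resembles the emphatic weighting of Sutton, Mahmood and White (2016). It uses the order of visits, which pairs of states do not reveal.

*Proof.* Put $\kappa=(H/N)^{1/4}\le1$ and $\alpha=\kappa^2/8$. Extract $N$ blocks of $K$ transitions, each preceded by a gap of $\tau^{\rm mix}(T^{-2})$ steps. Their joint law is within $1/T$ in total variation of that of independent stationary blocks. Every rule loses at most $2H$. We may therefore assume independence, at a cost of $2H/T\le2\kappa$.

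Start from $\theta_0=0$. In block $k$, let $\tau$ be the margin rule for $Q=Q_{\theta_k}$, and write $s_0,\dots,s_K$ for the states of the block. With $\delta_t=u(s_t)+\gamma V_Q(s_{t+1})-Q(s_t)$, set
$$x_k=\frac1H\sum_{t<K}\gamma^t\big(1+\mathbf 1\{t\ge\tau\}\big)\,\delta_t\,\phi(s_t).$$
Let $\theta_{k+1}$ be the projection of $\theta_k+\alpha x_k$ onto the unit ball. Return the margin rule of a uniformly chosen iterate among $\theta_0,\dots,\theta_{N-1}$.

Condition on $\theta_k$. Write $\delta_t=\delta_t^*-e_t$, where
$$e_t=\Delta(s_t)-\gamma W(s_{t+1}),\qquad\delta_t^*=\gamma\big(V^*(s_{t+1})-PV^*(s_t)\big).$$
The $\delta_t^*$ are martingale differences with conditional variance at most one, and the weight of step $t$ is determined by $s_0,\dots,s_t$. With $\Gamma=\mathbb Ee_0^2$, orthogonality and Jensen's inequality give
$$\mathbb E\|x_k\|_2^2\le8/H+8\Gamma .$$

Since $|\delta_t|\le3$ and $|\Delta|\le2$, extending the sum defining $x_k$ to infinity changes $2(\theta^*-\theta_k)^\top x_k$ by at most $24\gamma^K\le1/T$. We also have
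$$2\Delta(s_t)e_t=\Delta(s_t)^2-\gamma^2W(s_{t+1})^2+e_t^2 .$$
The right side is at least $\Delta(s_t)^2-\gamma\Delta(s_{t+1})^2$, and the discounted sum of this lower bound over $t\ge\tau$ telescopes. It follows that
$$2\,\mathbb E\big[(\theta^*-\theta_k)^\top x_k\big]\ge S_k+\Gamma-\frac1T,\qquad S_k:=\mathbb E[\Delta^2-W^2]+\frac1H\mathbb E\big[\gamma^\tau\Delta(s_\tau)^2\big].$$

Now expand $\|\theta_{k+1}-\theta^*\|_2^2$, using $8\alpha\le1$ and the fact that projection is nonexpansive. Summing over $k$ gives
$$\frac1N\sum_{k<N}\mathbb ES_k\le\frac1{\alpha N}+\frac{8\alpha}H+\frac1T\le\frac{10\kappa^2}H .$$
By (10) with $G(x)=x^2/2$, and $|x|\le\kappa/2+x^2/(2\kappa)$, the rule of iterate $k$ loses at most $\frac52\kappa+HS_k/(2\kappa)$. The average is at most $\frac{15}2\kappa$. Adding the cost $2\kappa$ of assuming independence completes the proof. ∎

## 9 Conclusions

In the i.i.d. model, the horizon exponent $6$ implied by the dimension-free analysis of BRS can be lowered to $5/2$ and no further. With few features, the optimal exponent is $2$. A trajectory that mixes within the horizon also achieves exponent $2$, for any number of features.

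Three questions remain open. The upper and lower bounds differ by logarithmic factors. We have not determined the optimal rate when $d$ lies between the orders $\varepsilon^{-2}$ and $H^{3/2}\varepsilon^{-2}$, the dimensions of the two constructions. Finally, we do not know whether a polynomial-time method can attain the exponent $5/2$.
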